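# The Lifetime of the Kernel Regime of Residual Networks under Changing Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

The neural tangent hierarchy (NTH) has been used to control the Neural Tangent Kernel (NTK) of a Residual Network (ResNet) of width $m$ up to time about $\sqrt m$. This is enough for one task. We ask how long the kernel regime lasts when the labels keep changing, so that gradient flow never comes to rest. For fixed inputs and any depth polynomial in $m$, we show that no bounded label schedule ends it before time $m^{1-o(1)}$, even one chosen after seeing the initialization. When the labels are redrawn at random, we find three lifetimes: $m$ for unequal variances, $m^{3/2}$ for i.i.d. skewed labels, and $m^2$ for i.i.d. labels without skew. We prove that all three exponents are attained. In the last case the NTK has Gaussian fluctuations of size $\sqrt t/m$.

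## 1 Introduction

Much of the theory of overparameterized networks rests on the fact that a wide network fits its labels while its weights barely move [3, 7]. Training is then close to kernel regression with the **NTK** of the initialization [13]. At finite width the kernel does move. Its motion is described by the **NTH** of Huang and Yau [12].

For the **ResNet** [11], in the form used by Du et al. [7], this hierarchy was studied by Li, Luo and Yip [17]. They bound the higher order kernels for $t\le \sqrt m/(\ln m)^{C}$. They also bound the speed of the last-layer Gram matrix by $(1+t)/m$, up to logarithms and a factor $L^2$, where $L$ is the depth. The resulting drift $t^2/m$ reaches order one just where their time window closes. With fixed labels one cannot tell whether anything happens at that time, because the residual has long since decayed.

The hierarchy, however, sees the labels only through the residual, and its equations remain true when the labels depend on time. This suggests the question of this paper:

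*If the labels keep changing, how long does a ResNet stay in the kernel regime?*

We show that nothing happens at time $\sqrt m$. For every bounded label schedule, the NTK $K_t$ satisfies
$$|K_t-K_0|\le m^{o(1)}\,\frac{1+t}{m},\qquad t\le m^{1-\delta}.$$
When independent labels are redrawn at a constant rate, the answer depends on their second and third moments.

| Labels | Relative displacement of the weights at late times | Lifetime |
|---|---|---|
| unequal variances | $t/m$ | $m$ |
| i.i.d., skewed | $t/m^{3/2}$ | $m^{3/2}$ |
| i.i.d., no skew | $\sqrt t/m$ | $m^2$ |

Two comments are in order.

- The upper bounds on the displacement hold for all nondegenerate inputs, all smooth activations with bounded derivatives, and all depths polynomial in $m$. The matching lower bounds are proved for sigmoid and softplus, almost all linearly independent inputs, and a small residual constant.
- Balanced random binary labels belong to the last row, and unbalanced ones to the middle row. So any fixed class imbalance shortens the lifetime by a factor $\sqrt m$.

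Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 contains the results, Section 5 explains the method, and Section 6 lists what remains open. Complete proofs are in the Appendix.

## 2 Related Works

The closest works are [12] and [17], whose time windows end before $\sqrt m$. The $1/m$ size of the kernel correction for one task was also derived by Dyer and Gur-Ari [8]. From [12] we borrow two ideas: to propagate $L^\infty$ bounds using high derivatives along the flow, and to use that the kernels of odd order are unusually small at initialization.

Theories of continual learning often assume that the NTK stays frozen over the whole task sequence [5, 15, 24]. Liu et al. [19] observe in experiments that it moves at task switches. Long sequences of tasks cause a loss of plasticity, which larger width reduces [6, 20] and which Joudaki et al. [14] associate with feature learning. We know of no earlier result that determines how long the frozen kernel assumption stays valid for a deep network.

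It is classical that oscillating inputs produce motion along Lie brackets [16], and that a noise with nonzero mean area produces a bracket drift [10]. Brackets of task gradients appear in Dherin's analysis of continual learning [4]. Our correctors are the perturbed test functions of Papanicolaou, Stroock and Varadhan [22]. The drift of SGD with label noise [1, 18] is a different effect, which comes from the finite step size.

## 3 Preliminaries

### 3.1 Notations

There are $n$ inputs in $\mathbb R^d$, the width is $m$, and the depth satisfies $1\le L\le m^A$ for an arbitrary fixed $A$. Only $m$ and $L$ vary. The constants $c,C,C_k$ may depend on the inputs, the activation, $A$ and the law of the labels, but not on $m$, $L$ or the residual constant $c_{\rm res}$ below.

For $u,v\in\mathbb R^m$ we put $\langle u,v\rangle_m=u^{\mathsf T}v/m$ and $\|u\|_m=\|u\|_2/\sqrt m$. The entrywise product is $u\odot v$. In fixed dimension, $|\cdot|$ is the Euclidean norm.

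An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(m^{-k})$ for every $k$, uniformly in $L$. We write $X\prec Y$, or $X=O_\prec(Y)$, if $|X|\le m^\iota Y$ w.o.p. for every $\iota>0$. A bound stated on a time interval holds at all of its times on one event.

### 3.2 Problem Setup

We use the network of [7, 17]:
$$x^{[1]}=\sqrt{\frac{c_\sigma}{m}}\,\sigma(W^{[1]}x),\qquad x^{[l]}=x^{[l-1]}+\frac{c_{\rm res}}{L\sqrt m}\,\sigma(W^{[l]}x^{[l-1]}),\qquad f(x,\theta)=a^{\mathsf T}x^{[L]}.$$
Here $2\le l\le L$, $c_{\rm res}\in[0,1]$, and $c_\sigma^{-1}=\mathbb E\,\sigma(Z)^2$ for $Z\sim\mathcal N(0,1)$. The vector $\theta$ collects $a$ and all $W^{[l]}$, and $\theta_0$ has independent $\mathcal N(0,1)$ entries.

Write $f_\alpha=f(x_\alpha,\theta)$ and $f=(f_\alpha)\in\mathbb R^n$. A *label schedule* is a measurable map $y:[0,\infty)\to[-1,1]^n$. All layers follow the gradient flow of the current quadratic loss:
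$$\dot\theta_t=\sum_{\alpha=1}^n r_\alpha\nabla f_\alpha(\theta_t),\qquad r=y(t)-f(\theta_t).\tag{3.1}$$
The factor $1/n$ of the empirical risk has been absorbed into the unit of time. We measure the departure from the kernel regime by
$$\operatorname{dis}(t)=\|\theta_t-\theta_0\|_2/\sqrt m .$$
This is a relative displacement, since $\|a\|_2$ and the operator norms of the weight matrices are of order $\sqrt m$.

### 3.3 Neural Tangent Kernel

The NTK is $K_{\alpha\beta}=\nabla f_\alpha\cdot\nabla f_\beta$, and $K_t=K(\theta_t)$. Put $\varepsilon=m^{-1/2}$ and introduce the derivations
$$D_\alpha=\sqrt m\,\nabla f_\alpha\cdot\nabla_\theta,\qquad D_I=D_{\alpha_1}\cdots D_{\alpha_k}\quad\text{for } I=(\alpha_1,\dots,\alpha_k),\ |I|=k .$$
For every smooth function $\Phi(\theta)$, equation (3.1) gives
$$\dot f=Kr,\qquad \dot\Phi=\varepsilon\, r\cdot D\Phi:=\varepsilon\sum_\alpha r_\alpha D_\alpha\Phi .\tag{3.2}$$
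Applying (3.2) repeatedly to $K$ produces the NTH. Its kernel $K^{(k)}$ of order $k$ has the entries $\varepsilon^{k-2}D_IK_{\alpha\beta}$ with $|I|=k-2$.

## 4 Main Results

### 4.1 Activation function and input samples

**Assumption 4.1.** The activation $\sigma$ is smooth, and $\|\sigma^{(k)}\|_\infty<\infty$ for each $k\ge1$.

The bound may depend on $k$, so sigmoid, softplus and tanh are allowed. We write $\phi=\sqrt{c_\sigma}\,\sigma$ and $\rho_{\alpha\beta}=x_\alpha\cdot x_\beta$.

**Assumption 4.2.** The inputs are unit vectors. For $w\sim\mathcal N(0,I_d)$, the covariance matrix of $(\phi(w\cdot x_\alpha))_{\alpha\le n}$ has least eigenvalue $\lambda_0>0$.

This is the constant $\lambda_0$ of [17, Appendix B]. It is positive, for example, if $\sigma$ is not constant and the inputs are linearly independent.

### 4.2 Random Relabeling

**Definition 4.3.** Let $\pi$ be a law on $[-1,1]^n$ and let $\nu>0$. In *random relabeling*, the label vector is drawn afresh from $\pi$ at time $0$ and at each point of a Poisson process of rate $\nu$, independently of $\theta_0$. The *exponent* of $\pi$ is

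- $\chi=2$ if its covariance matrix is a multiple of the identity and all its third central moments, including the mixed ones, vanish;
- $\chi=3/2$ if its covariance matrix is a multiple of the identity and some third central moment is nonzero;
- $\chi=1$ otherwise.

### 4.3 Lifetime of the Kernel Regime

Throughout, $\delta\in(0,1)$ is arbitrary and fixed.

**Theorem 4.4 (arbitrary labels).** *Under Assumptions 4.1 and 4.2, the following hold simultaneously for all label schedules and all $t\le m^{1-\delta}$. With overwhelming probability the flow exists and $\lambda_{\min}(K_t)\ge\lambda_0/2$. For each $k\ge2$ we have $|K_t^{(k)}|\prec m^{1-k/2}$. Moreover,*
$$\operatorname{dis}(t)\prec\frac1{\sqrt m}+\frac tm,\qquad |K_t-K_0|\prec\frac{1+t}{m}.$$

**Theorem 4.5 (random labels).** *Under Assumptions 4.1 and 4.2, consider random relabeling with exponent $\chi$. For $t\le m^{\chi-\delta}$ we have $\lambda_{\min}(K_t)\ge\lambda_0/2$ w.o.p., $|K_t^{(k)}|\prec m^{1-k/2}$ for each $k\geq 2$, and*
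$$\operatorname{dis}(t)\prec\frac1{\sqrt m}+\frac{\sqrt t}{m}+\frac t{m^\chi},\qquad |K_t-K_0|\prec\frac{1+\sqrt t}{m}+\frac t{m^\chi}.$$

**Remark.** While the labels are constant, $\frac{d}{dt}|r|^2=-2r^{\mathsf T}Kr\le-\lambda_0|r|^2$. Every task inside these windows is therefore learned at the same guaranteed rate. For balanced random binary labels this covers $m^{2-\delta}$ consecutive tasks.

The next theorem shows that the three exponents are attained.

**Theorem 4.6 (sharpness).** *Let $\sigma$ be sigmoid or softplus, let $d\ge n\ge2$, and let $\pi$ be a product measure of one of the types below. For orthonormal inputs, and for almost every choice of inputs on the sphere, there are $c_0,c>0$ such that the following holds for $c_{\rm res}\le c_0$. The depth and the deterministic time $t$ may depend on $m$.*

*(a) Suppose the variances of the labels are not all equal, and $m^\delta\le t\le m^{1-\delta}$. Then*
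$$\mathbb P\big(|K_t-K_0|\ge ct/m\big)\to1.$$

*(b) Suppose the labels are i.i.d. with nonzero third central moment, and $m^{1+\delta}\le t\le m^{3/2-\delta}$. Then*
$$\mathbb P\big(\operatorname{dis}(t)\ge ct/m^{3/2}\big)\to1.$$

*(c) Suppose the labels are i.i.d. and nonconstant with zero third central moment, and $m^\delta\le t\le m^{2-\delta}$. Then there is $v=v(\theta_0)\prec1$ with $\mathbb P(v\ge c)\to1$ such that*
$$\frac{m\,(K_t-K_0)_{11}}{v\sqrt t}\ \Longrightarrow\ \mathcal N(0,1).$$

**Corollary 4.7.** *For $0<\zeta<1/2$, let $T_\zeta$ be the first time at which $\operatorname{dis}(t)=m^{-\zeta}$. In cases (a), (b) and (c) of Theorem 4.6, the ratio $\ln T_\zeta/\ln m$ converges in probability to $1-\zeta$, $\ \tfrac32-\zeta$ and $2-2\zeta$, respectively.*

The lifetimes in the Introduction are the limits of these exponents as $\zeta\downarrow0$.

For fixed inputs, these results go beyond [12, 17] in three ways. (i) The window for the hierarchy grows from below $\sqrt m$ to $m^{1-\delta}$ for all schedules, and to $m^{2-\delta}$ when $\chi=2$, although the residual need not decay. (ii) The drift bound $(t+t^2)/m$ becomes $(1+t)/m$. It holds for the whole NTK, contains no power of $L$, and is sharp. (iii) The windows come with matching lower bounds. On the other hand, [12, 17] track the dependence on $n$, and we do not.

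## 5 Technique Overview

### 5.1 Replacement Rules

Let $\tau=c_{\rm res}/L$, and let $U^l=\varepsilon W^{[l]}$ for $l\ge2$. For each input, whose index we often omit, define the *basic vectors* $h^l,z^l,b^l,g^l\in\mathbb R^m$ by
$$\begin{aligned}&h^1=W^{[1]}x,\qquad z^1=\phi(h^1),\qquad h^l=U^lz^{l-1},\qquad z^l=z^{l-1}+\tau\sigma(h^l),\\ &b^L=a,\qquad g^l=\sigma'(h^l)\odot b^l,\qquad b^{l-1}=b^l+\tau (U^l)^{\mathsf T}g^l .\end{aligned}\tag{5.1}$$
Thus $z^l=\sqrt m\,x^{[l]}$. Backpropagation gives the replacement rules of [17] in the form
$$D_\beta a=z^L_\beta,\qquad D_\beta W^{[1]}=\sqrt{c_\sigma}\,g^1_\beta x_\beta^{\mathsf T},\qquad D_\beta U^l=\frac\tau m\,g^l_\beta(z^{l-1}_\beta)^{\mathsf T},\tag{5.2}$$
and
$$K_{\alpha\beta}=\langle z^L_\alpha,z^L_\beta\rangle_m+c_\sigma\rho_{\alpha\beta}\langle g^1_\alpha,g^1_\beta\rangle_m+\tau^2\sum_{l=2}^L\langle g^l_\alpha,g^l_\beta\rangle_m\langle z^{l-1}_\alpha,z^{l-1}_\beta\rangle_m .\tag{5.3}$$

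### 5.2 Hierarchy of Norms

With maxima taken over all basic vectors $u$ and all $|I|\le k$, set
$$\xi_k=1+\max\|D_Iu\|_m,\qquad \eta_k=1+\max\|D_Iu\|_\infty .$$
We need two facts. First, $\xi_{2k}$ is bounded by a power of $\eta_k$, which involves only half as many derivatives (Lemma A.1). Second, $\eta_k\prec1$ at initialization (Proposition A.2).

In [17, Appendix A.3], the analogue of the second fact is derived from a polylogarithmic bound on $\|W\|_{2\to\infty}$. That norm is the largest Euclidean norm of a row, which is about $\sqrt m$, so we cannot use this route. We use concentration and the exchangeability of the neurons instead. No estimate from [17] is assumed.

### 5.3 Sketch of Proof

By (3.2), an observable $\Phi$ moves at speed $\varepsilon$, which suggests the time scale $\sqrt m$. But $r=K^{-1}\dot f$, and $f$ stays bounded. After an integration by parts, the term of order $\varepsilon$ becomes a boundary term, and the speed that remains is $\varepsilon^2$.

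For random labels we average twice more. The drift of order $\varepsilon^2$ vanishes if the covariance is a multiple of the identity. The drift of order $\varepsilon^3$ vanishes if the third moments do. What is left is a drift $\varepsilon^4t$ and a martingale of size $\varepsilon^2\sqrt t$.

This bounds the change of $\eta_k$ by $m^{-\delta/4}\eta_{k+4}$, so the estimates do not close by themselves. Lemma A.1 closes them. As long as $\eta_{4N}$ is small, it gives the crude bound $\eta_{8N}\le m$. Descending from order $8N$ to order $4N$ gains a factor $m^{-N\delta/4}$, which absorbs the crude bound when $N$ is large.

For the lower bounds we identify the leading drift or variance and compare it with an integral over one neuron.

## 6 Discussion

Under changing labels the kernel regime of a ResNet lasts far longer than $\sqrt m$, and under random relabeling its lifetime is sensitive to three moments of the labels. Several questions remain.

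- We reach displacements $m^{-\zeta}$ for every $\zeta>0$, but not displacements of order one. The dynamics of a deep network at times comparable to $m^\chi$ is not described here.
- In the skewed case our lower bound concerns the weights. We have not proved a lower bound for the NTK in that case.
- We have not treated a number of samples that grows with $m$.
- The cancellations are proved for gradient flow. With a finite step size they need not be exact.

## References

[1] G. Blanc, N. Gupta, G. Valiant, P. Valiant, *Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process*, COLT 2020.

[2] L. Caffarelli, *Monotonicity properties of optimal transportation and the FKG and related inequalities*, Comm. Math. Phys. 214 (2000).

[3] L. Chizat, E. Oyallon, F. Bach, *On lazy training in differentiable programming*, NeurIPS 2019.

[4] B. Dherin, *Implicit biases in multitask and continual learning from a backward error analysis perspective*, preprint, 2023.

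[5] T. Doan, M. Bennani, B. Mazoure, G. Rabusseau, P. Alquier, *A theoretical analysis of catastrophic forgetting through the NTK overlap matrix*, AISTATS 2021.

[6] S. Dohare et al., *Loss of plasticity in deep continual learning*, Nature 632 (2024).

[7] S. Du, J. Lee, H. Li, L. Wang, X. Zhai, *Gradient descent finds global minima of deep neural networks*, ICML 2019.

[8] E. Dyer, G. Gur-Ari, *Asymptotics of wide networks from Feynman diagrams*, ICLR 2020.

[9] S. Ethier, T. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[10] P. Friz, P. Gassiat, T. Lyons, *Physical Brownian motion in a magnetic field as a rough path*, Trans. Amer. Math. Soc. 367 (2015).

[11] K. He, X. Zhang, S. Ren, J. Sun, *Deep residual learning for image recognition*, CVPR 2016.

[12] J. Huang, H.-T. Yau, *Dynamics of deep neural networks and neural tangent hierarchy*, ICML 2020.

[13] A. Jacot, F. Gabriel, C. Hongler, *Neural tangent kernel: convergence and generalization in neural networks*, NeurIPS 2018.

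[14] A. Joudaki et al., *Barriers for learning in an evolving world: mathematical understanding of loss of plasticity*, ICLR 2026.

[15] R. Karakida, S. Akaho, *Learning curves for continual learning in neural networks: self-knowledge transfer and forgetting*, ICLR 2022.

[16] J. Kurzweil, J. Jarník, *Limit processes in ordinary differential equations*, Z. Angew. Math. Phys. 38 (1987).

[17] Y. Li, T. Luo, N. K. Yip, *Towards an understanding of residual networks using neural tangent hierarchy (NTH)*, arXiv:2007.03714.

[18] Z. Li, T. Wang, S. Arora, *What happens after SGD reaches zero loss? A mathematical framework*, ICLR 2022.

[19] Y. Liu, Z. Chen, Z. Zhang, Y. Liu, G. Lanzillotta, *Reactivation: empirical NTK dynamics under task shifts*, arXiv:2507.16039.

[20] C. Lyle et al., *Understanding plasticity in neural networks*, ICML 2023.

[21] C. Marinelli, M. Röckner, *On the maximal inequalities of Burkholder, Davis and Gundy*, Expo. Math. 34 (2016).

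[22] G. Papanicolaou, D. Stroock, S. R. S. Varadhan, *Martingale approach to some limit theorems*, Duke Univ. Math. Ser. III, 1977.

[23] G. Pisier, *Probabilistic methods in the geometry of Banach spaces*, Lecture Notes in Math. 1206, 1986.

[24] *A theory of the effect of overparameterization on the loss of plasticity in continual learning*, arXiv:2612.25645.

## Appendix A. Estimates on the Kernel

For $j=3,4$, let $\Theta_j$ be the convex set on which all the norms $\|U^l\|_{2\to2}$, $\|a\|_m$ and $\|h^1_\alpha\|_m$ are at most $j$. Standard Gaussian tail bounds give $\mathbb P(\theta_0\notin\Theta_3)\le(L+n)e^{-m/2}$.

### A.1 A priori $L^2$ bounds

Let $|I|=k\ge1$. Differentiating (5.1) by means of (5.2) gives the forward recursion
$$\begin{aligned}&D_Ih^1=R,&&D_Iz^1=\phi'(h^1)\odot D_Ih^1+R,\\ &D_Ih^l=U^lD_Iz^{l-1}+R,\quad&&D_Iz^l=D_Iz^{l-1}+\tau\big(\sigma'(h^l)\odot D_Ih^l+R\big),\end{aligned}\tag{A.1}$$
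and the backward recursion
$$\begin{aligned}&D_Ib^L=R,\qquad D_Ib^{l-1}=D_Ib^l+\tau\big((U^l)^{\mathsf T}D_Ig^l+R\big),\\ &D_Ig^l=\sigma'(h^l)\odot D_Ib^l+\sigma''(h^l)\odot b^l\odot D_Ih^l+R.\end{aligned}\tag{A.2}$$
Each $R$ is a linear combination, with bounded coefficients, of at most $C_k$ terms of the forms
$$u,\qquad u\,\langle u',u''\rangle_m,\qquad \sigma^{(j)}(h^l)\odot u_1\odot\dots\odot u_i\quad(j\ge1,\ i\le k+1).\tag{A.3}$$
Every $u$ here is a derivative of a basic vector, of order less than $k$. The second form arises when a derivative falls on $U^l$. In the third form the orders add up to $k$.

**Lemma A.1.** *The following hold on $\Theta_4$.*

1. *$\xi_0\le C$ and $\xi_k\le C_k\,\eta_{\lfloor k/2\rfloor}^{C_k}$.*
2. *$|D_IK|\le C_k\xi_k^4$ for $|I|\le k$, and $\varepsilon\|D_I\theta\|_2\le C_k\xi_k^2$ for $1\le|I|\le k$.*
3. *$|K(\theta)-K(\theta')|\le C\eta_0(\theta)\,\varepsilon\|\theta-\theta'\|_2$.*

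*Proof.* Each recursion multiplies norms by at most $1+C\tau$ per layer, and $(1+C\tau)^L\le e^C$. Applied to (5.1), this gives $\xi_0\le C$.

In the third form of (A.3), at most one factor has order above $k/2$. Estimate a factor of highest order in $\|\cdot\|_m$ and the others in $\|\cdot\|_\infty$. This shows $\|R\|_m\le C_k\xi_{k-1}^3\eta_{\lfloor k/2\rfloor}^k$. By (A.1), the same bound holds for $D_Ih^l$ and $D_Iz^l$. The middle term of $D_Ig^l$ has norm at most $C\eta_0\|D_Ih^l\|_m$, so (A.2) yields $\xi_k\le C_k\xi_{k-1}^3\eta_{\lfloor k/2\rfloor}^{k+1}$. Part 1 follows by induction.

Part 2 follows from the Leibniz rule in (5.2) and (5.3), since $L\tau^2\le1$.

For part 3, subtract the recursions (5.1) at $\theta$ and at $\theta'$. In $\|\cdot\|_m$, the vectors $h^l$ and $z^l$ differ by at most $C\varepsilon\|\theta-\theta'\|_2$. Also
$$\|g^l(\theta)-g^l(\theta')\|_m\le C\|b^l(\theta)-b^l(\theta')\|_m+C\eta_0(\theta)\|h^l(\theta)-h^l(\theta')\|_m .$$
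Hence $b^l$ and $g^l$ differ by at most $C\eta_0(\theta)\varepsilon\|\theta-\theta'\|_2$. Insert these bounds in (5.3). ∎

### A.2 $L^\infty$ bounds at random initialization

Let $\mathbb E'$ be expectation conditional on $\theta_0\in\Theta_3$, and let $\|\cdot\|_{L^q}$ refer to this conditional law.

**Proposition A.2.** *At $\theta_0$, for each fixed $k$ and $I$,*
$$\eta_k\prec1,\qquad |D_IK-\mathbb E'D_IK|\prec\varepsilon,\qquad |D_\beta K|\prec\varepsilon,\qquad |f|\prec1 .$$
*Moreover, $\lambda_{\min}(K_0)\ge3\lambda_0/4$ w.o.p.*

*Proof.* A standard Gaussian conditioned on a convex set is the image of a standard Gaussian under a 1-Lipschitz map [2]. Pisier's inequality [23] therefore gives, for smooth $G$ and $q\ge2$,
$$\|G-\mathbb E'G\|_{L^q}\le C\sqrt q\,\big\|\,\|\nabla G\|_2\big\|_{L^q}.\tag{A.4}$$

Permuting the neurons in the same way in all layers is an isometry that preserves $f$ and $\Theta_3$. So if $u$ is a derivative of a basic vector, its coordinates have the same law, and $|\mathbb E'u_1|\le\mathbb E'\|u\|_m$. Let $J(u)$ be the operator norm of the Jacobian of $\theta\mapsto u$, for the unnormalized Euclidean norms. For $q\ge\ln m$ we have $m^{1/q}\le e$, and (A.4) gives
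$$\big\|\,\|u\|_\infty\big\|_{L^q}\le C\,\mathbb E'\|u\|_m+C\sqrt q\,\|J(u)\|_{L^q}.\tag{A.5}$$

Call a random variable *moderate* if its $L^q$ norm is at most $m^{o(1)}$ for $q=s\ln m$, for each fixed $s\ge1$. Finite sums and products of moderate variables are moderate. So is the maximum of polynomially many uniformly moderate variables. By Markov's inequality, a moderate variable is $\prec1$.

Let $J_k$ be the maximum of $J(D_Iu)$ over basic $u$ and $|I|\le k$. We show by induction that $J_k$ and $\eta_k$ are moderate. A unit variation of $\theta$ varies $U^l$ by at most $\varepsilon$ in operator norm, so
$$J(U^lu)\le3J(u)+\|u\|_m,$$
and the same holds for the transpose.

*Order zero.* The forward recursion gives the deterministic bounds $J(h^l),J(z^l)\le C$. The backward recursion gives $J(b^L)=1$ and
$$J(g^l)\le CJ(b^l)+C\|b^l\|_\infty,\qquad J(b^{l-1})\le J(b^l)+C\tau\big(J(g^l)+1\big).$$
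By (A.5), the numbers $e_l=\|J(b^l)\|_{L^q}$ satisfy $e_{l-1}\le(1+C\tau\sqrt q)e_l+C\tau$. Hence $e_l\le Ce^{C\sqrt q}=m^{o(1)}$. Together with (A.5), this shows that $J_0$ and $\eta_0$ are moderate.

*Order $k\ge1$.* By Lemma A.1 and the induction hypothesis, $\xi_k$ is moderate. The terms (A.3) have Jacobians of norm at most $C_k\eta_{k-1}^{k+1}J_{k-1}$, which is moderate. The same bound holds for $D_Ih^1$ and $D_Iz^1$, since $D_Ih^1$ is of the first form in (A.3). Using $J(h^l)\le C$ in (A.1), we find a moderate $Z$ such that
$$\begin{aligned}J(D_Ih^l)&\le3J(D_Iz^{l-1})+Z,\\ J(D_Iz^l)&\le J(D_Iz^{l-1})+C\tau\big(J(D_Ih^l)+\|D_Ih^l\|_\infty+Z\big).\end{aligned}$$
By (A.5), the numbers $e_l=\|J(D_Iz^l)\|_{L^q}$ satisfy $e_l\le(1+C\tau\sqrt q)e_{l-1}+\tau m^{o(1)}$. So the Jacobians and sup norms of all $D_Ih^l$ and $D_Iz^l$ are moderate. With a larger moderate $Z$, (A.2) now gives $J(D_Ib^L)\le Z$ and
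$$\begin{aligned}J(D_Ig^l)&\le CJ(D_Ib^l)+C\|D_Ib^l\|_\infty+Z,\\ J(D_Ib^{l-1})&\le J(D_Ib^l)+C\tau\big(J(D_Ig^l)+Z\big).\end{aligned}$$
The same argument, run backward, completes the induction.

*Kernels.* By (5.3), each entry of $D_IK$ with $|I|\le k$ has a gradient of norm at most $C_k\varepsilon\xi_k^3J_k$. So (A.4) gives the stated concentration. The isometry $a\mapsto-a$ preserves $\Theta_3$ and $K$, and changes the sign of $f$. It therefore changes the sign of $D_\beta K$, and $\mathbb E'D_\beta K=0$.

*Least eigenvalue.* We use a finite width form of the covariance argument of [17, Appendix B]. Given the earlier layers, the mean of $\sigma(h^l_\alpha)$ is a multiple of the all-ones vector $\mathbf 1$. For a unit vector $e\in\mathbb R^n$, the projection of $\sum_\alpha e_\alpha z^l_\alpha$ onto $\mathbf 1^\perp$ is thus a martingale in $l$. Comparing layers $L$ and $1$ gives
$$\mathbb E\Big\|\sum_\alpha e_\alpha z^L_\alpha\Big\|_m^2\ge(1-1/m)\lambda_0 .$$
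All moments of $\|z^L\|_m\le C(1+\|h^1\|_m)\exp\big(\frac CL\sum_l\|U^l\|_{2\to2}\big)$ are bounded, by Jensen's inequality. Replacing $\mathbb E$ by $\mathbb E'$ thus costs $o(1)$. Every term of (5.3) is positive semidefinite, so $\mathbb E'K\succeq(\lambda_0-o(1))I$. Concentration gives the claim.

Finally, given the hidden weights, $f_\alpha$ is a centered Gaussian with variance $\|z^L_\alpha\|_m^2$. Hence $|f|\prec1$. ∎

## Appendix B. Averaging over the Labels

For random relabeling, subtract the mean of $\pi$ from both $f$ and $y$. This changes neither $r$ nor $D_\alpha$. From now on $\pi$ is centered, and $\Sigma$ is its covariance matrix.

### B.1 The process with a frozen kernel

Fix a positive definite matrix $K$ and treat $f,y$ as formal variables. Put $r=y-f$ and $p=K^{-1}f$. On polynomials $P(f,y)$ of degree at most four, define
$$\mathcal L_KP=(Kr)\cdot\nabla_fP+\nu\Big(\int P(f,y')\,\pi(dy')-P\Big).$$
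Since $p$ does not involve $y$,
$$\mathcal L_Kp=r,\qquad \mathcal L_K(p_\gamma P)=r_\gamma P+p_\gamma\mathcal L_KP.\tag{B.1}$$
Latin indices will refer to an orthonormal eigenbasis of $K$, with eigenvalues $\kappa_i$. Put $\omega_i=\kappa_i/(\kappa_i+\nu)$.

**Lemma B.1.** *For each $P$ there are a unique number $\mu_K(P)$ and a unique polynomial $\mathcal G_KP$ without constant term such that*
$$\mathcal L_K\mathcal G_KP=\mu_K(P)-P.$$
*Both are linear in $P$ and real analytic in $K$, and $\mathcal G_K$ does not raise the degree. Moreover:*

1. *$\mu_K(\mathcal L_KP)=0$, and $\mu_K(P)\ge0$ if $P\ge0$.*
2. *$\mathcal G_K$ maps homogeneous quadratics to homogeneous quadratics. If the third moments of $\pi$ vanish, then $\mu_K$ vanishes on homogeneous cubics.*
3. *The matrix $\Omega(K)=\mu_K(pr^{\mathsf T})$ is antisymmetric, with*
$$\Omega_{ij}=\Sigma_{ij}\,\frac{\omega_i-\omega_j}{\kappa_i+\kappa_j}.\tag{B.2}$$
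*If $\Sigma=s^2I$, then $\Omega=0$ and $\mu_K(ff^{\mathsf T})=s^2K(K+\nu I)^{-1}$.*

*Proof.* In the eigenbasis, order the monomials by total degree and then by degree in $f$. Then $\mathcal L_K$ is triangular. Its diagonal entry at a monomial is minus the sum of the $\kappa_i$ over the factors $f_i$, with a further $-\nu$ if the monomial involves $y$. This vanishes only at the constant monomial.

So $(Q,c)\mapsto c-\mathcal L_KQ$, where $Q$ has no constant term, is a linear bijection in each degree. Its matrix is affine in $K$, which proves the first assertions.

In part 1, the first claim follows from uniqueness. By Dynkin's formula for $\mathcal G_KP$, the number $\mu_K(P)$ is the long time average of $\mathbb EP$ along the bounded Markov process generated by $\mathcal L_K$. This gives positivity.

For part 2, since $\pi$ is centered, the span of the constants and the homogeneous quadratics is invariant under $\mathcal L_K$. If the third moments vanish, the span of the linear and cubic monomials is also invariant, and $\mathcal L_K$ is invertible on it.

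For part 3, apply $\mu_K\mathcal L_K=0$ to $y_iy_j$, $f_iy_j$ and $f_if_j$ in turn:
$$\mu_K(y_iy_j)=\Sigma_{ij},\qquad\mu_K(f_iy_j)=\omega_i\Sigma_{ij},\qquad\mu_K(f_if_j)=\frac{\kappa_i\omega_j+\kappa_j\omega_i}{\kappa_i+\kappa_j}\,\Sigma_{ij}.$$
Since $p_ir_j=f_i(y_j-f_j)/\kappa_i$, the claims follow. ∎

### B.2 Correctors

Let $\Phi(\theta)$ be smooth, with values in a Euclidean space. We consider polynomials in $(f,y)$ whose coefficients depend on $\theta$, and we take $K=K(\theta)$. *The derivations $D_\alpha$ act on the coefficients only.* Put $\Psi_0=\Phi$, and for $j=1,2,3$ put
$$\Psi_j=\mathcal G_K(r\cdot D\Psi_{j-1}),\qquad\mathcal B_j\Phi=\mu_K(r\cdot D\Psi_{j-1}).$$
By (B.1), $\mathcal B_1\Phi=0$ and $\Psi_1=-p\cdot D\Phi$. Since $D_\beta p=-K^{-1}(D_\beta K)p$,
$$r\cdot D\Psi_1=-\sum_{\alpha,\beta}p_\alpha r_\beta H_{\beta\alpha}\Phi,\qquad H_{\beta\alpha}=D_\beta D_\alpha-\sum_\gamma(K^{-1}D_\beta K)_{\gamma\alpha}D_\gamma .$$
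With $Q_{\alpha\beta}=-\mathcal G_K(p_\alpha r_\beta)$, we obtain
$$\mathcal B_2\Phi=-\sum_{\alpha,\beta}\Omega_{\alpha\beta}H_{\beta\alpha}\Phi,\qquad\Psi_2=\sum_{\alpha,\beta}Q_{\alpha\beta}H_{\beta\alpha}\Phi .\tag{B.3}$$
The polynomial $r\cdot D\Psi_2$ is a homogeneous cubic. So Lemma B.1 gives
$$\mathcal B_2=0\ \text{ if }\chi\ge3/2,\qquad\mathcal B_3=0\ \text{ if }\chi=2.\tag{B.4}$$

We now evaluate these polynomials along the flow, as long as $K_t$ is positive definite. The formula for $\Psi_1$ involves neither $\pi$ nor $y$. For *every* schedule, (3.2) gives
$$\Phi(\theta_t)-\Phi(\theta_0)=-\varepsilon\big[\Psi_1\big]_0^t+\varepsilon^2\int_0^tr\cdot D\Psi_1\,ds .\tag{B.5}$$

Under random relabeling, the generator acts on our polynomials as $\mathcal L_K+\varepsilon\,r\cdot D$. When it is applied to $\sum_{j=0}^3\varepsilon^j\Psi_j$, the terms telescope. Hence
$$\Phi(\theta_t)-\Phi(\theta_0)=-\sum_{j=1}^3\varepsilon^j\big[\Psi_j\big]_0^t+\int_0^t\big(\varepsilon^2\mathcal B_2\Phi+\varepsilon^3\mathcal B_3\Phi+\varepsilon^4\,r\cdot D\Psi_3\big)ds+\varepsilon^2M_t .\tag{B.6}$$
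Since $\Psi_0$ and $\Psi_1$ do not jump, the local martingale $M$ is the compensated sum of the jumps of $\Psi_2+\varepsilon\Psi_3$.

For $1\le j\le3$, each of $\Psi_j$, $\mathcal B_j\Phi$ and $r\cdot D\Psi_j$ has the form
$$\sum_{1\le|I|\le4}c_I\,D_I\Phi .\tag{B.7}$$
Each $c_I$ is a polynomial in $f$, $y$ and the derivatives of $K$ of orders one to three. Its coefficients are smooth functions of $K$ that do not depend on $m$, $L$ or $\Phi$.

## Appendix C. Proof of Theorems 4.4 and 4.5

For Theorem 4.4 we set $\chi=1$ and use (B.5). For Theorem 4.5 we use (B.6). Let
$$T=m^{\chi-\delta},\qquad\Delta_t=\varepsilon+\varepsilon^2\sqrt t+t\,m^{-\chi}.$$
Then $\Delta_T\le3m^{-\delta/2}$. Fix an integer $N\ge4/\delta$, and then a sufficiently small $\iota>0$. Constants in exponents below do not depend on $\iota$, and $m$ is large.

By Proposition A.2, the following hold w.o.p. at time $0$:
$$\theta_0\in\Theta_3,\qquad\lambda_{\min}(K_0)\ge3\lambda_0/4,\qquad|f|\le m^\iota,\qquad\eta_{8N}\le m^{\iota/2}.$$
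We work on this event. Let $T^*$ be the minimum of $T$ and the first time at which $\theta_t\in\partial\Theta_4$, or $\lambda_{\min}(K_t)=\lambda_0/2$, or $\eta_{4N}(\theta_t)=m^\iota$.

**Step 1: bounds up to $T^*$.** By Lemma A.1, $K_t$ stays in a fixed compact set of positive definite matrices. Therefore
$$f\cdot\dot f=f^{\mathsf T}K(y-f)\le C|f|-\tfrac12\lambda_0|f|^2,$$
and $|f|\le m^\iota$ persists. Lemma A.1 also gives $\xi_{8N}\le m^{C\iota}$. So the coefficients in (B.7) are at most $m^{C\iota}$, and
$$\eta_{8N}\le\sqrt m\,\xi_{8N}\le m.\tag{C.1}$$

**Step 2: increments.** Let $B$ be deterministic. Suppose that, w.o.p., $\|D_I\Phi(\theta_t)\|_2\le B$ for all $1\le|I|\le4$ and $t\le T^*$. We claim that, w.o.p.,
$$\|\Phi(\theta_t)-\Phi(\theta_0)\|_2\le m^{C\iota}B\,\Delta_t\qquad\text{for all }t\le T^*.\tag{C.2}$$
The boundary terms and the integrals satisfy this bound, by (B.4), (B.7) and Step 1.

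For the martingale, stop at $T^*$ or when the bound $B$ is first exceeded. Its jumps are then at most $B'=m^{C\iota}B$. Its quadratic variation at time $t$ is at most $B'^2$ times a Poisson variable of mean $\nu t$. The Burkholder–Davis–Gundy inequality holds in Hilbert spaces with constants that depend only on the exponent [21]. It gives
$$\mathbb E\sup_{s\le t}\|M_s\|_2^q\le C_qB'^q(1+t)^{q/2}\qquad(q\ge2).$$
Markov's inequality and a union bound over dyadic times show that $\|M_t\|_2\prec B'\sqrt{1+t}$. This proves (C.2).

**Step 3: descent.** Apply (C.2) to every coordinate of every derivative of order at most $k$ of a basic vector. There are $O(mL)$ of them. For $k\le8N-4$ and small $\iota$, we obtain the following implication between statements that hold w.o.p.:
$$\sup_{t\le T^*}\eta_{k+4}\le B\quad\Longrightarrow\quad\sup_{t\le T^*}\eta_k\le m^{\iota/2}+m^{-\delta/4}B .$$
Starting from (C.1), $N$ applications give
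$$\sup_{t\le T^*}\eta_{4N}\le2m^{\iota/2}+m^{1-N\delta/4}<m^\iota .$$

Next apply (C.2) to $\Phi=\varepsilon\theta$ and to $\Phi=K$. Lemma A.1 allows $B=m^{C\iota}$, so both change by at most $m^{-\delta/4}$. None of the three stopping conditions can then hold at $T^*$. Hence $T^*=T$ w.o.p., and in particular the flow exists up to time $T$.

**Step 4: conclusion.** We may take $N$ arbitrarily large and then $\iota$ arbitrarily small. Therefore $|f|\prec1$ and $\eta_k\prec1$ on $[0,T]$, for every $k$. Lemma A.1 gives $|D_IK|\prec1$, which is the bound on $K^{(k)}$. By (C.2), for each fixed $I$ and each basic vector $u$,
$$\operatorname{dis}(t),\quad|D_IK(\theta_t)-D_IK(\theta_0)|,\quad\|D_Iu(\theta_t)-D_Iu(\theta_0)\|_\infty\ \prec\ \Delta_t .\tag{C.3}$$
Together with Proposition A.2, this gives
$$|D_\beta K(\theta_t)|\prec\Delta_t .\tag{C.4}$$
For $\Phi=K$, the boundary term $\varepsilon\Psi_1$ is therefore $O_\prec(\varepsilon\Delta_t)$. Using this in (B.5) or (B.6), we get
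$$|K_t-K_0|\prec\varepsilon^2(1+\sqrt t)+t\,m^{-\chi}.$$
This proves Theorem 4.5.

Identity (B.5) contains no martingale. In that case every step is deterministic on an event that depends only on $\theta_0$. The bounds therefore hold for all schedules at once, which proves Theorem 4.4. ∎

## Appendix D. Proof of Theorem 4.6 and Corollary 4.7

The leading terms will involve the $n\times n$ matrices $\Gamma_{\alpha\beta}$ and the numbers $S_{\gamma\beta\alpha}$ defined by
$$\Gamma_{\alpha\beta}=[D_\alpha,D_\beta]K(\theta_0),\qquad S_{\gamma\beta\alpha}(K)=\mu_K(p_\gamma r_\beta p_\alpha).$$

### D.1 Comparison with one neuron

Let a superscript $\circ$ denote a quantity computed at the same $\theta_0$ with $c_{\rm res}=0$.

**Lemma D.1.** *At initialization, w.o.p., each of the quantities*
$$|K-K^\circ|,\qquad|\Gamma_{\alpha\beta}-\Gamma^\circ_{\alpha\beta}|,\qquad\|z^L_\alpha-z^1_\alpha\|_m,\qquad\|D_\gamma D_\beta z^L_\alpha-(D_\gamma D_\beta z^L_\alpha)^\circ\|_m$$
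*is at most $Cc_{\rm res}+o(1)$.*

*Proof.* By (A.4) and the proof of Proposition A.2, the matrix entries and the squared norms lie within $O_\prec(\varepsilon)$ of their $\mathbb E'$-means. It is therefore enough to bound means. Condition on hidden weights that satisfy the constraints of $\Theta_3$, and let $a$ be standard Gaussian. Restoring the constraint on $a$ at most doubles the mean of a nonnegative quantity. We omit sample indices.

By (5.1), (5.2) and (A.1), each of $b^l,g^l,Dh^l,Dz^l$ is the image of $a$ under a matrix of bounded operator norm. Its coordinates are thus Gaussian with bounded variance. The entrywise product of two such vectors is bounded in the norm $(\mathbb E_a\|\cdot\|_m^2)^{1/2}$. By (A.2) and then (A.1), the vectors $Db^l$, $Dg^l$, $D^2h^l$ and $D^2z^l$ are bounded in this norm too.

Summing the increments over the layers, and using $L\tau=c_{\rm res}$, we see that
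$$z^L-z^1,\qquad Dz^L-Dz^1,\qquad D^2z^L-D^2z^1,\qquad D_\beta b^1-z^L_\beta$$
are $O(c_{\rm res})$ in this norm. Also, $b^1-a$ is the image of $a$ under a matrix of norm $O(c_{\rm res})$. By (5.2), so is $Dh^1-(Dh^1)^\circ$. It follows in turn that $Dg^1$, $D^2h^1$ and $D^2z^1$ are within $O(c_{\rm res})$ of their $\circ$-versions. This handles all the quantities except $\Gamma$.

Since Hessians are symmetric, $\nabla K_{\alpha'\beta'}=m^{-1}(D_{\alpha'}D_{\beta'}+D_{\beta'}D_{\alpha'})\theta$. Hence
$$(\Gamma_{\alpha\beta})_{\alpha'\beta'}=\varepsilon[D_\alpha,D_\beta]\theta\ \cdot\ \varepsilon(D_{\alpha'}D_{\beta'}+D_{\beta'}D_{\alpha'})\theta .$$
By (5.2), the blocks of $\varepsilon D^2\theta$ that belong to $a$ and $W^{[1]}$ are given by $Dz^L$ and $Dg^1$. The other blocks have total mean square at most $CL\tau^2\le Cc_{\rm res}^2$. The Cauchy–Schwarz inequality finishes the proof. ∎

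When $c_{\rm res}=0$, the derivation $D_\alpha$ acts separately on each neuron $(a,w)\in\mathbb R\times\mathbb R^d$, as
$$\bar D_\alpha=\phi_\alpha\,\partial_a+a\,\phi'_\alpha\,x_\alpha\cdot\nabla_w,\qquad\phi_\alpha=\phi(w\cdot x_\alpha),\quad\phi'_\alpha=\phi'(w\cdot x_\alpha).$$
The kernel $K^\circ$ is the average over the neurons of $\mathsf k_{\alpha\beta}=\phi_\alpha\phi_\beta+\rho_{\alpha\beta}a^2\phi'_\alpha\phi'_\beta$. By the law of large numbers, in probability,
$$K^\circ\to\bar K:=\mathbb E\,\mathsf k,\qquad\Gamma^\circ_{\alpha\beta}\to\bar\Gamma_{\alpha\beta}:=\mathbb E\,[\bar D_\alpha,\bar D_\beta]\mathsf k .$$
Likewise, the Gram matrix of the vectors $z^1_\alpha$ and $(D_\gamma D_\beta z^L_\alpha)^\circ$ converges to the $L^2$ Gram matrix of the functions $\phi_\alpha$ and $\bar D_\gamma\bar D_\beta\phi_\alpha$.

### D.2 The leading coefficients do not vanish

**Lemma D.2.** *For orthonormal inputs and for almost all inputs, the following hold in the respective cases of Theorem 4.6.*

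*(a) $\sum_{\alpha<\beta}\Omega_{\alpha\beta}(\bar K)\,\bar\Gamma_{\alpha\beta}\ne0$.*

*(b) $\sum_{\alpha,\beta,\gamma}S_{\gamma\beta\alpha}(\bar K)\,\bar D_\gamma\bar D_\beta\phi_\alpha\notin\operatorname{span}\{\phi_1,\dots,\phi_n\}$.*

*(c) $(\bar\Gamma_{12})_{11}\ne0$.*

*Proof.* Each statement says that a function of $\rho$ is nonzero. In (a) the function is a squared norm, and in (b) it is a Gram determinant. These functions are real analytic on the convex set of positive definite correlation matrices. Indeed, $\mu_K$ is analytic in $K$, and the expectations integrate polynomially bounded functions against the density of $\mathcal N(0,\rho)$. For $d\ge n$, the Gram matrix of independent uniform inputs has a density on this set. So it suffices to treat $\rho=I$.

In that case the variables $h_\alpha=w\cdot x_\alpha$ are independent, and $\bar D_\alpha=\phi_\alpha\partial_a+a\phi'_\alpha\partial_{h_\alpha}$. The diagonal entries of $\bar K$ are equal, and its off-diagonal entries are $(\mathbb E\phi)^2>0$. So $\bar K$ has one eigenvalue $\kappa_+$ on $\mathbf 1\in\mathbb R^n$, and one eigenvalue $\kappa_-<\kappa_+$ on $\mathbf 1^\perp$.

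*(c).* For $\alpha\ne\beta$ we have $[\bar D_\alpha,\bar D_\beta]=\phi_\alpha\phi'_\beta\partial_{h_\beta}-\phi_\beta\phi'_\alpha\partial_{h_\alpha}$. So $(\bar\Gamma_{\alpha\beta})_{11}=0$ if $1\notin\{\alpha,\beta\}$, while for $\beta\ne1$,
$$(\bar\Gamma_{1\beta})_{11}=-2\,\mathbb E\phi\cdot\mathbb E\big[\phi'^2(\phi+\phi'')\big]<0 .$$
The sign holds because $\sigma>0$ and $\sigma+\sigma''>0$ for both activations.

*(a).* Let $\Sigma=\operatorname{diag}(s_\alpha^2)$, and number the inputs so that $s_1$ is the largest. By (B.2), $\Omega$ is a positive multiple of $\mathbf 1\mathbf 1^{\mathsf T}\Sigma-\Sigma\mathbf 1\mathbf 1^{\mathsf T}$, whose entries are $s_\beta^2-s_\alpha^2$. The $(1,1)$ entry of the sum in (a) is thus a positive multiple of $\sum_\beta(s_1^2-s_\beta^2)>0$.

*(b).* The tensor $S_{\gamma\beta\alpha}$ is symmetric in $\alpha,\gamma$ and invariant under permutations of the samples. Its cyclic sums vanish, because $\mu_K\mathcal L_K(p_\alpha p_\beta p_\gamma)=0$. So its only possibly nonzero entries are
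$$S_{\gamma\alpha\alpha}=S_{\alpha\alpha\gamma}=S_*,\qquad S_{\alpha\gamma\alpha}=-2S_*\qquad(\alpha\ne\gamma),$$
for one number $S_*$.

We have $\bar D_\alpha\phi_\alpha=a\phi_\alpha'^2$, and $\bar D_\beta\phi_\alpha=0$ for $\beta\ne\alpha$. So the function in (b) equals $S_*\sum_{\gamma\ne\alpha}\phi_\gamma\phi_\alpha'^2$. Its derivative $\partial_{h_1}\partial_{h_2}$ at $h_1=h_2$ is $4S_*\phi'^2\phi''$. This derivative vanishes on the span of the $\phi_\alpha$. It remains to show that $S_*\ne0$.

Let the index $+$ denote the coordinate along $\mathbf 1/\sqrt n$, and let $-$ denote the coordinate along a unit vector in $\mathbf 1^\perp$. Then $\mathbb E\,y_-^2y_+=\mathbb E\,y_1^3/\sqrt n\ne0$. Note that $\mu_K$ vanishes on linear forms. Apply $\mu_K\mathcal L_K=0$ to $y_iy_jy_k$, $f_iy_jy_k$ and $f_if_jy_k$ in turn. This gives $\mu_K(f_if_jy_k)=w_{ij}\,\mathbb E\,y_iy_jy_k$, where
$$w_{ij}=\frac{\kappa_i\omega_j+\kappa_j\omega_i}{\kappa_i+\kappa_j+\nu}=\int_0^\infty(1-e^{-\kappa_is})(1-e^{-\kappa_js})\,\nu e^{-\nu s}\,ds .$$
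One more application, to $f_-^2f_+$, gives
$$\mu_K(f_-^2r_+)=\frac{2\kappa_-}{2\kappa_-+\kappa_+}\,(w_{--}-w_{-+})\,\mathbb E\,y_-^2y_+ .$$
The integral is strictly increasing in $\kappa_j$, so this is nonzero. Hence $S\ne0$ and $S_*\ne0$. ∎

### D.3 Proof of Theorem 4.6

At $\theta_0$, put
$$Y=\sum_{\alpha,\beta,\gamma}S_{\gamma\beta\alpha}(K_0)\,D_\gamma D_\beta z^L_\alpha,\qquad E=\operatorname{span}\{z^L_1,\dots,z^L_n\}.$$
We combine Lemmas D.1 and D.2 with the law of large numbers and the continuity of $\Omega$ and $S$. The distance to $E$ is also continuous here, because the $\phi_\alpha$ are linearly independent. We obtain $c_0,c_1>0$ such that, for $c_{\rm res}\le c_0$, the respective bound below holds with probability tending to one:
$$\text{(a) }\Big|\sum_{\alpha<\beta}\Omega_{\alpha\beta}(K_0)\Gamma_{\alpha\beta}\Big|\ge c_1,\qquad\text{(b) }\min_{u\in E}\|Y-u\|_m\ge c_1,\qquad\text{(c) }|(\Gamma_{12})_{11}|\ge c_1 .\tag{D.1}$$

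We use two consequences of Appendix C. By (C.4), a term that contains a first derivative of $K$ is $O_\prec(\Delta_t)$. By (C.3), the remaining coefficients can be frozen at $\theta_0$ with an error $O_\prec(\Delta_t)$. Recall that $\Delta_t\le3m^{-\delta/2}$.

**Case (a).** Take $\Phi=K$ in (B.6). By (B.3) and the antisymmetry of $\Omega$,
$$K_t-K_0=\frac tm\Big(\sum_{\alpha<\beta}\Omega_{\alpha\beta}(K_0)\Gamma_{\alpha\beta}+O_\prec\big(\Delta_t+t^{-1/2}\big)\Big).$$
The error tends to zero, and (D.1) applies.

**Case (b).** Here $\Omega=0$, so $\mathcal L_KQ_{\alpha\beta}=p_\alpha r_\beta$. By (B.1),
$$\mu_K(r_\gamma Q_{\alpha\beta})=-\mu_K(p_\gamma\mathcal L_KQ_{\alpha\beta})=-S_{\gamma\beta\alpha}.$$
Differentiating $\Psi_2$ in (B.3) therefore gives
$$\mathcal B_3\Phi=-\sum_{\alpha,\beta,\gamma}S_{\gamma\beta\alpha}D_\gamma D_\beta D_\alpha\Phi+\sum_\alpha c_\alpha D_\alpha\Phi+(\text{terms containing a first derivative of }K),$$
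with scalars $c_\alpha\prec1$. Take $\Phi=a$, with the norm $\|\cdot\|_m$, so that $D_\alpha\Phi=z^L_\alpha$. By (B.6), there is $u\in E$ with
$$\big\|a_t-a_0+\varepsilon^3t\,(Y-u)\big\|_m\prec\varepsilon+\varepsilon^2\sqrt t+\varepsilon^3t\,\Delta_t .$$
For $t\ge m^{1+\delta}$, the right side is $O(m^{-\delta/2}\varepsilon^3t)$. Since $\operatorname{dis}(t)\ge\|a_t-a_0\|_m$, the claim follows from (D.1).

**Case (c).** Take $\Phi=K_{11}$. Both drifts in (B.4) vanish, so
$$\frac{m\,(K_t-K_0)_{11}}{\sqrt t}=\frac{M_t}{\sqrt t}+O_\prec(m^{-\delta/2}).\tag{D.2}$$
By (B.1) and uniqueness in Lemma B.1, $Q_{\alpha\beta}+Q_{\beta\alpha}=p_\alpha p_\beta$, which does not jump. Up to $O_\prec(\Delta_t)$, the jumps of $M$ are therefore those of the quadratic polynomial
$$Q=-\sum_{\alpha<\beta}(\Gamma_{\alpha\beta})_{11}\,Q_{\alpha\beta},\qquad\text{computed with }K=K_0 .$$
Define
$$V(f,y)=\nu\int\big(Q(f,y')-Q(f,y)\big)^2\pi(dy'),\qquad v^2=\mu_{K_0}(V)\prec1 .$$

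The predictable quadratic variation $\langle M\rangle$ grows at the rate $V+O_\prec(\Delta_t)$. Apply Dynkin's formula to the polynomial $\mathcal G_{K_0}V$ along the true process. Its drift is $v^2-V+O_\prec(\Delta_t)$. Its boundary terms are $O_\prec(1)$, and its martingale is $O_\prec(\sqrt t)$, as in Step 2 of Appendix C. Hence
$$\langle M\rangle_{st}/t=s\,v^2+O_\prec(m^{-\delta/2}),\qquad0\le s\le1 .\tag{D.3}$$

We next bound $v$ from below. Write $Q=f^{\mathsf T}A_1f+f^{\mathsf T}A_2y+y^{\mathsf T}A_3y$ with $A_1$ symmetric. The third moments of $\pi$ vanish, so the parts of $Q(f,y')$ that are linear and quadratic in $y'$ are uncorrelated. Thus
$$V\ge\nu\operatorname{Var}_{y'}Q(f,y')\ge c\,|A_2^{\mathsf T}f|^2,$$
and Lemma B.1 gives $v^2\ge c|A_2|^2$.

On the other hand, $\mathcal L_{K_0}Q=p^{\mathsf T}Fr$, where $F$ is the strictly upper triangular matrix with entries $-(\Gamma_{\alpha\beta})_{11}$. If $A_2=0$, comparing the terms bilinear in $f$ and $y$ gives $F=2K_0A_1K_0$. Then $F$ is symmetric, and so $F=0$. The linear map $F\mapsto A_2$ is therefore injective. It depends continuously on $K_0$, which lies w.o.p. in a fixed compact set of positive definite matrices. Hence $v\ge c|F|$, and (D.1) shows that $v$ is bounded below with probability tending to one.

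Finally we use the martingale central limit theorem [9, Theorem 7.1.4]: martingales started at zero converge to Brownian motion if their jumps tend uniformly to zero and their continuous predictable quadratic variations converge in probability to $s$ at each time $s$. The variable $v$ is known at time $0$. After a stopping that w.o.p. changes nothing, the jumps of $s\mapsto M_{st}/(\max(v,c)\sqrt t)$ are at most $m^{-\delta/4}$. So (D.3) gives $M_t/(v\sqrt t)\Rightarrow\mathcal N(0,1)$, and (D.2) completes the proof. ∎

### D.4 Proof of Corollary 4.7

Let $e_\zeta$ be the claimed limit, and let $\iota>0$ be small. By Theorem 4.5, w.o.p. $\operatorname{dis}(t)<m^{-\zeta}$ for all $t\le m^{e_\zeta-\iota}$.

Now let $t=m^{e_\zeta+\iota}$. This time lies in the range of Theorem 4.6 for a suitable $\delta$. In case (b), that theorem gives $\operatorname{dis}(t)>m^{-\zeta}$ with probability tending to one.

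In cases (a) and (c), it gives $|K_t-K_0|\ge m^{-\zeta+\iota/4}$ with probability tending to one. Part 3 of Lemma A.1 and Proposition A.2 give $|K_t-K_0|\prec\operatorname{dis}(t)$. So again $\operatorname{dis}(t)>m^{-\zeta}$ with probability tending to one.

Therefore $m^{e_\zeta-\iota}\le T_\zeta\le m^{e_\zeta+\iota}$ with probability tending to one. ∎
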